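# A Short Proof of the Performance Guarantee for Undersampled Recursive Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lois, Vaswani and Qiu gave a performance guarantee for ReProMoCS, an algorithm that recovers sparse vectors $S_t$ from $M_t=AS_t+BL_t$ when the noise stays in a slowly growing subspace. This note gives a short, self-contained proof with the same constants and fewer hypotheses. The $\sin\theta$ theorem is replaced by an elementary identity for the PCA residual, and the matrix Hoeffding inequalities by one scalar bounded-differences inequality. The statement needs one correction: the bounds on the noise coefficients must refer to the observed noise $BL_t$. We show that the statement is false if they refer to $L_t$ and $B$ is unrestricted.**

## I. Introduction

Consider recovering a sequence of sparse vectors $S_t$, one at a time, from

$$M_t=AS_t+\tilde L_t,\qquad \tilde L_t:=BL_t .$$

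The noise $\tilde L_t$ may be large, but it is confined to a low-dimensional subspace. Recursive Projected Modified Compressed Sensing (ReProMoCS) [1] alternates between sparse recovery and estimation of this subspace. Theorem 4.1 of [1] asserts that, with high probability, it finds every support exactly and keeps the errors small. We give a simpler proof of that theorem.

### A. Related Work and Contribution

The proof outlined in [1] adapts the analysis of the case $A=B=I$ in [2]. It constructs a sequence of bounds on the subspace error and proves separately that this sequence decays. It relies on an error bound for modified-CS [3], the $\sin\theta$ theorem [4], and matrix Hoeffding inequalities [5]. We compare with that outline and with [2], since the long version of [1] was not available to us.

Later work [6]–[9] removes the hypotheses on the algorithm's estimates when $A=I$. The most streamlined versions use a general theorem on PCA in data-dependent noise [7], whose proof needs the $\sin\theta$ theorem, matrix Bernstein, and a sub-Gaussian covariance bound. These results require the support to move enough over time. That is not assumed in [1], so they do not yield its theorem.

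Our proof makes three simplifications.

1. The PCA step follows from the orthogonality of the PCA residual to the fitted data (Lemma 5.1). The resulting bound has no perturbed eigenvalue gap in its denominator. It propagates the error bound $0.6^k$ directly, so there is no auxiliary sequence to analyze.
2. Each PCA step uses one scalar, dimension-free concentration inequality (Lemma 5.2).
3. One identity controls the coherence of the whole estimated subspace (Lemma 2.2). The matrices $G_{j,\mathrm{new},k}$ of [1], and the hypothesis on them, disappear.

Beyond textbook linear algebra, the only result used without proof is McDiarmid's inequality.

Several ingredients come from earlier work. The induction over blocks, the least-squares error formula, and the use of uncorrelated old and new coefficients are from [1], [2]. Lemma 5.1 is a second-order variant of the projection bound in [10], and bounds of a similar shape appear in [11]. Lemma 5.2 is standard in kernel PCA; see [12]. Lemma 5.3 adapts an argument of Cai and Zhang [13], [14].

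### B. Notation

We write $C'$ for the transpose, $C^\dagger$ for the pseudo-inverse, and $C_T$ for the columns of $C$ indexed by $T$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\sigma_{\min}(C):=\min_{\|x\|=1}\|Cx\|$. We use the standard inequalities

$$\|[C_1\ C_2]\|^2\le\|C_1\|^2+\|C_2\|^2,\qquad \|C_1C_2'\|\ge\|C_1\|\,\sigma_{\min}(C_2),\qquad |\sigma_i(C_1+C_2)-\sigma_i(C_1)|\le\|C_2\|. \tag{1}$$

**Definition 1.1.** A *basis matrix* is a matrix with orthonormal columns. We let $\operatorname{basis}(C)$ denote one with the same range as $C$.

For basis matrices $Q,\hat Q$ of the same size, the matrix $\hat Q'Q$ is square, and Pythagoras' theorem gives

$$\|(I-\hat Q\hat Q')Q\|^2=1-\sigma_{\min}^2(Q'\hat Q)=\|(I-QQ')\hat Q\|^2. \tag{2}$$

**Definition 1.2.** The *restricted isometry constant* (RIC) $\delta_p(A)$ is the maximum of $\big|\|Ax\|^2-1\big|$ over $p$-sparse unit vectors $x$.

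## II. Problem Formulation and Model Assumptions

The matrices $A,B$ are $m\times n$. The vectors $S_t\in\mathbb R^n$ form a fixed sequence with supports $T_t$ of size at most $s$. Their nonzero entries have magnitude at least $S_{\min}$. In each time step, at most $s_a$ indices enter the support and at most $s_a$ leave it. Recovery starts after time $t_{\rm train}$, from an $m\times r_0$ basis matrix $\hat Q_0$ that is fixed or computed from the training data.

### A. Model on $\tilde L_t$

1. The subspace changes at times $t_1<\dots<t_J$, with $t_1>t_{\rm train}$. Put $t_0=0$, and let $t_{J+1}\le\infty$ mark the end of the sequence. For $t_j\le t<t_{j+1}$ we have $\tilde L_t=Q_{(t)}a_t$, where $Q_{(t)}=Q_j$ is a basis matrix.
2. The matrix $Q_0$ has $r_0$ columns, and $Q_j=[Q_{j-1}\ Q_{j,\rm new}]$, where $Q_{j,\rm new}$ has $c_{j,\rm new}\le c$ columns. Accordingly,
$$\tilde L_t=Q_{j-1}a_{t,*}+Q_{j,\rm new}a_{t,\rm new}.$$
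3. The $a_t$ are independent and have mean zero, with $\|a_t\|_\infty\le\gamma_*$. Their covariance matrices are diagonal, with diagonal entries in $[\lambda^-,\lambda^+]\subset(0,\infty)$. Put $f:=\lambda^+/\lambda^-$.

This is the model of [1, Sec. II-A], imposed on the coefficients of $BL_t$. Nothing else is assumed about $B$. If $B$ is isometric on the span of the $L_t$, it is the same as imposing the model on $L_t$. See also Remark 4.4.

### B. Slow Subspace Change

Given integers $\alpha$ and $K$, set

$$\mathcal I_{j,k}:=[t_j+(k-1)\alpha,\ t_j+k\alpha-1]\quad(1\le k\le K),\qquad \mathcal I_{j,K+1}:=[t_j+K\alpha,\ t_{j+1}-1].$$

Slow growth of the new coefficients is expressed by

$$\|a_{t,\rm new}\|_\infty\le\min(1.2^{k-1}\gamma_{\rm new},\gamma_*)\qquad\text{for all } j \text{ and all } t\in\mathcal I_{j,k}. \tag{3}$$

### C. Matrix Coherence and the RIC

**Definition 2.1.** Let $\kappa_{p,A}(C):=\max_{|T|\le p}\|A_T'\operatorname{basis}(C)\|$.

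Thus $\|A_T'C\|\le\kappa_{p,A}(C)\|C\|$ whenever $|T|\le p$.

**Lemma 2.2.** *Let $Q,\hat Q$ be basis matrices of the same size. Put $\Phi=I-\hat Q\hat Q'$, and suppose $\|\Phi Q\|<1$. Then, for $|T|\le p$,*

$$\sigma_{\min}^2(\Phi A_T)\ge1-\delta_p(A)-\frac{(\|A_T'Q\|+\|A_T'\Phi Q\|)^2}{1-\|\Phi Q\|^2}.$$

*Proof.* We have $(A_T'\hat Q)(\hat Q'Q)=A_T'Q-A_T'\Phi Q$. By (1) and (2), $\|A_T'\hat Q\|^2$ is therefore at most the displayed fraction. Now use $\|\Phi A_Tx\|^2=\|A_Tx\|^2-\|\hat Q'A_Tx\|^2$. ∎

## III. Recursive Projected Modified CS

We recall the algorithm of [1]. Ties are broken by any fixed measurable rule.

### A. Projection-PCA

The routine $\text{proj-PCA}(\mathcal D,P,d)$ forms $Y=(I-PP')\mathcal D$ and returns $d$ orthonormal leading eigenvectors of $YY'$.

### B. ReProMoCS

The parameters are $\xi,\omega,\alpha,K$. Start with $\hat Q_{(t_{\rm train})}=\hat Q_0$ and $\hat T_{t_{\rm train}+1}=\emptyset$. At each time $t>t_{\rm train}$:

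1. Put $\Phi_{(t)}=I-\hat Q_{(t-1)}\hat Q_{(t-1)}'$ and $y_t=\Phi_{(t)}M_t$.
2. Let $\hat S_{t,\rm modcs}$ minimize $\|x_{\hat T_t^c}\|_1$ subject to $\|y_t-\Phi_{(t)}Ax\|\le\xi$.
3. Put $\hat N_t=\{i:|(\hat S_{t,\rm modcs})_i|>\omega\}$ and $\hat T_{t+1}=\hat N_t$.
4. Let $\hat S_t$ equal $(\Phi_{(t)}A_{\hat N_t})^\dagger y_t$ on $\hat N_t$ and zero elsewhere. Put $\hat{\tilde L}_t=M_t-A\hat S_t$.
5. If $t$ is the last instant of some $\mathcal I_{j,k}$ with $k\le K$, put
$$\hat Q_{j,{\rm new},k}=\text{proj-PCA}\big([\hat{\tilde L}_\tau]_{\tau\in\mathcal I_{j,k}},\hat Q_{j-1},c_{j,\rm new}\big),\qquad \hat Q_{(t)}=[\hat Q_{j-1}\ \hat Q_{j,{\rm new},k}].$$
When $k=K$, call the latter matrix $\hat Q_j$. At all other times, $\hat Q_{(t)}=\hat Q_{(t-1)}$.

Take $\hat Q_{j,{\rm new},0}$ to be empty. For $0\le k\le K$, define

$$\Phi_{j,k}:=I-\hat Q_{j-1}\hat Q_{j-1}'-\hat Q_{j,{\rm new},k}\hat Q_{j,{\rm new},k}',\qquad D_{j,k}:=\Phi_{j,k}Q_{j,\rm new}.$$

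Then $\Phi_{(t)}=\Phi_{j,k}$ throughout $\mathcal I_{j,k+1}$.

## IV. Performance Guarantees

The theorem needs suitable parameters, incoherence with $A$, slow subspace change, and well-conditioned new coefficients. As its formulas require, $r,c,J,K,s_a\ge1$.

**Theorem 4.1.** *Assume the model of Sec. II-A. Let $r:=r_0+(J-1)c$, and let $p$ be $s+s_a$ rounded up to an even integer. Suppose that $\|(I-\hat Q_0\hat Q_0')Q_0\|\le r_0\zeta$, where*

$$0<\zeta\le\min\left(\frac{10^{-4}}{r^2},\frac{1.5\times10^{-4}}{r^2f},\frac1{r^3\gamma_*^2}\right).$$

*With the notation of Definition 4.2, suppose also that:*

1. *$\xi=\xi_0$, $K=K(\zeta)$, $\alpha\ge\alpha_{\rm add}$, and $\frac{\varrho}{\sqrt{s_a}}7.5\xi\le\omega<S_{\min}-\frac{\varrho}{\sqrt{s_a}}7.5\xi$;*
2. *$\delta_p(A)\le0.05$, $\kappa_{p,A}(Q_{J-1})\le0.22$, $\kappa_{p,A}(Q_{j,\rm new})\le0.14$, and $\kappa_{p,A}(D_{j,k})\le0.15$ for all $j$ and $0\le k\le K$;*
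3. *$t_{j+1}-t_j>K\alpha$ for $j\ge1$, and (3) holds for $k\le K$; moreover, either (3) also holds for $k=K+1$, or $c\le r$;*
4. *each $\operatorname{Cov}(a_{t,\rm new})$ has condition number at most $\sqrt2$.*

*Then, with probability at least $1-n^{-10}$, the following hold for all $t>t_{\rm train}$.*

1. *$\hat N_t=T_t$, and*
$$\|\hat S_t-S_t\|\le0.18\sqrt c\,\gamma_{\rm new}+1.2\sqrt\zeta(\sqrt r+0.06\sqrt c). \tag{4}$$
2. *Put $\zeta_j:=\zeta\sqrt{r_0^2+0.36jc^2}$, so that $\zeta_j\le(r_0+jc)\zeta$. The error $\mathrm{SE}_{(t)}:=\|(I-\hat Q_{(t)}\hat Q_{(t)}')Q_{(t)}\|$ is at most $\zeta_0$ before $t_1$, and afterwards*
$$\mathrm{SE}_{(t)}\le\begin{cases}\zeta_{j-1}+0.6^{k-1},&t\in\mathcal I_{j,k},\ k\le K,\\ \zeta_j,&t\in\mathcal I_{j,K+1}.\end{cases}$$

**Definition 4.2.** As in [1], let

$$K(\zeta):=\left\lceil\frac{\log(0.6c\zeta)}{\log0.6}\right\rceil,\qquad \xi_0:=\sqrt c\,\gamma_{\rm new}+\sqrt\zeta(\sqrt r+\sqrt c),\qquad \alpha_{\rm add}:=\left\lceil\frac{4608\,\ell\,\gamma^4}{\zeta^2(\lambda^-)^2}\right\rceil,$$

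where $\ell:=\log(6KJ)+11\log n$ and

$$\gamma^4:=\max\Big(\min(1.2^{4K}\gamma_{\rm new}^4,\gamma_*^4),\ \tfrac{16}{c^2},\ 4(0.186\gamma_{\rm new}^2+0.0034\gamma_{\rm new}+2.3)^2\Big).$$

Let $\varrho$ be the least constant for which $\|\hat S_{t,\rm modcs}-S_t\|_\infty\le\frac{\varrho}{\sqrt{s_a}}\|\hat S_{t,\rm modcs}-S_t\|$ at every $t$.

As in [1], the hypotheses involving $\varrho$ and $D_{j,k}$ depend on the run of the algorithm. We never condition on them. We prove that, outside one event of probability at most $n^{-10}$, every run that satisfies them also satisfies the conclusions.

**Remark 4.3 (comparison with [1]).** The hypotheses of [1] imply those above. Its sparsity order is $s+3s_a\ge p$, with $s_a$ also written $s_\Delta$. Its factor $1.05$ on $\alpha_{\rm add}$ and its conditions on $G_{j,{\rm new},k}$, $D_{j,*,k}$ and $14\rho\xi_0$ are not needed. The range of $k$ in (3) is left unstated there. If it includes $K+1$, the first alternative in condition 3 holds. Otherwise the standing assumption $c\ll r_0$ of [1, Sec. II-B] gives the second.

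The support estimate called $\hat T_t$ in the conclusion of [1] is the algorithm's $\hat N_t$. The subspace bounds that [1] imports from [2] are $(r_0+(j-1)c)\zeta+0.4c\zeta+0.6^{k-1}$ and $(r_0+jc)\zeta$. Conclusion 2 implies both, and hence any upper estimate of them. In addition, $\zeta_j\le r\zeta\le10^{-2}\sqrt\zeta$ unless $j=J=1$.

**Remark 4.4 (the matrix $B$).** The model in [1] is worded in terms of $L_t=P_ja_t$. However, it gives $P_j$ the $m$ rows of $Q_j$, and the theorem mixes the two symbols. If the bounds are imposed only on $L_t$ and $B$ is arbitrary, the statement fails, as follows.

Take $A=I$, $B=200I$ and $J=r_0=c=1$. Let $P_0$ and $q=P_{1,\rm new}$ be normalized indicators of disjoint sets of 400 coordinates, and let $\hat Q_0=P_0$. Let $S_t=0$, except for one entry equal to 20 at one time before $t_1$. Let the entries of $a_t$ be independent random signs, with $a_{t,\rm new}$ divided by 200 except at $t^*=t_1+\alpha-1$. Then $\gamma_{\rm new}=\gamma_*=1$ and $1<\xi\le1.02$, so $\omega=8$ is admissible.

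Before $t^*$ the projected noise has norm at most 1, and Lemma 5.3 gives exact supports. At $t^*$ the minimizer is $\pm(200-\xi)q$, whose nonzero entries exceed 9 in magnitude. Hence $\hat N_{t^*}\ne\emptyset=T_{t^*}$. This sample contributes zero to the projected data, so every PCA step still returns $\pm q$. All coherence hypotheses of [1] therefore hold, yet support recovery fails with probability one.

## V. Proof

We first prove three general lemmas. We then apply them to the projected CS step and the projection-PCA step, and finish by induction.

### A. Three Elementary Lemmas

In the first lemma, the noise $W$ enters linearly only through its correlation with the signal coefficients $X$. Leakage from the old subspace is uncorrelated with the new coefficients, so it will enter only through its square.

**Lemma 5.1.** *Let $Y=UX+W$, where $U$ has $d$ linearly independent columns. Let $\Pi$ project onto the orthogonal complement of $d$ orthonormal leading eigenvectors of $YY'$. Then*

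$$\|\Pi U\|\,\lambda_{\min}(XX')\le\|WX'\|+\frac{2\|W\|^2}{\sigma_{\min}(U)}.$$

*Proof.* Let $R=\Pi Y$. Since $UX$ has rank at most $d$, we have $\|R\|=\sigma_{d+1}(Y)\le\|W\|$. Since $\Pi$ commutes with $YY'$, we have $RY'=RR'$. Hence

$$(RX')U'=R(Y-W)'=R(R-W)',$$

so $\|RX'\|\le2\|W\|^2/\sigma_{\min}(U)$. Now take norms in $\Pi U(XX')=RX'-\Pi WX'$. ∎

**Lemma 5.2.** *Let $z_1,\dots,z_\alpha$ be independent random vectors with $\|z_t\|^2\le b$. With probability at least $1-e^{-\ell}$,*

$$g:=\Big\|\frac1\alpha\sum_t(z_tz_t'-\mathbf Ez_tz_t')\Big\|_F\le\frac{b(1+\sqrt\ell)}{\sqrt\alpha}.$$

*Proof.* McDiarmid's inequality [15] says the following. If a function $g$ of $\alpha$ independent variables changes by at most $\beta$ when any one variable is changed, then $\mathbf P(g>\mathbf Eg+u)\le\exp(-2u^2/(\alpha\beta^2))$ for $u>0$.

Here we may take $\beta=\sqrt2\,b/\alpha$, because $\|zz'-vv'\|_F^2\le\|z\|^4+\|v\|^4$. Independence gives $\mathbf Eg^2\le b^2/\alpha$. Take $u=b\sqrt{\ell/\alpha}$. ∎

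**Lemma 5.3.** *Let $p$ be even, and suppose $0.75\|x\|^2\le\|\Psi x\|^2\le1.05\|x\|^2$ for all $p$-sparse $x$. Suppose that $\|y-\Psi S\|\le\xi$ and that $N:=\hat T\cup\operatorname{supp}S$ has at most $p$ elements. Then every minimizer $\hat x$ of $\|x_{\hat T^c}\|_1$ subject to $\|y-\Psi x\|\le\xi$ satisfies $\|\hat x-S\|\le6.5\xi$.*

*Proof.* Put $h=\hat x-S$. Feasibility gives $\|\Psi h\|\le2\xi$, and minimality gives

$$0\ge\|\hat x_{\hat T^c}\|_1-\|S_{\hat T^c}\|_1\ge\|h_{N^c}\|_1-\|h_N\|_1.$$

Write $h=h_0+h_1$, where $h_0$ keeps the $p$ entries of largest magnitude (all entries if $n\le p$). With $\mu=\|h_0\|_1/p$, it follows that

$$\|h_1\|_\infty\le\mu,\qquad\|h_1\|_1\le p\mu.$$

In particular, $\|h_1\|^2\le p\mu^2\le\|h_0\|^2$. On the coordinates not kept by $h_0$, these two constraints define a polytope whose vertices have at most $p$ nonzero entries, each $\pm\mu$. So $h_1$ is a convex combination of $p$-sparse vectors $v$ with $\|v\|\le\|h_0\|$ and support disjoint from that of $h_0$.

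For disjointly supported $(p/2)$-sparse unit vectors $x_1,x_2$, polarization gives $|\langle\Psi x_1,\Psi x_2\rangle|\le(1.05-0.75)/2=0.15$. Splitting each of $h_0$ and $v$ into two $(p/2)$-sparse pieces, we get

$$|\langle\Psi h_0,\Psi v\rangle|\le0.15\cdot\sqrt2\|h_0\|\cdot\sqrt2\|v\|\le0.3\|h_0\|^2.$$

By convexity, the same bound holds with $h_1$ in place of $v$. Therefore

$$0.45\|h_0\|^2\le\langle\Psi h_0,\Psi h\rangle\le2.05\,\xi\|h_0\|,$$

and $\|h\|\le\sqrt2\|h_0\|\le6.5\xi$. ∎

### B. The Projected CS Step

The hypotheses give $\|A_T\|\le1.025$ for $|T|\le p$. For $1\le j\le J$, they also give

$$\zeta_{j-1}\le r\zeta\le10^{-4},\qquad r^{3/2}\zeta\gamma_*\le\sqrt\zeta,\qquad r^2\zeta^2\lambda^+\le1.5\times10^{-4}\zeta\lambda^-,\qquad 0.6^K\le0.6c\zeta<0.6^{K-1}. \tag{5}$$

**Definition 5.4.** For $1\le j\le J$ and $0\le k\le K$, call $(j,k)$ *good* if $[\hat Q_{j-1}\ \hat Q_{j,{\rm new},k}]$ is a basis matrix and

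$$\|\Phi_{j,0}Q_{j-1}\|\le\zeta_{j-1},\qquad\|D_{j,k}\|\le0.6^k,\qquad\kappa_{p,A}(D_{j,k})\le0.15.$$

Whether $(j,k)$ is good is determined before $\mathcal I_{j,k+1}$ begins. In the next two lemmas we abbreviate

$$\Phi=\Phi_{j,k},\qquad D=D_{j,k},\qquad H_t=(\Phi A_{T_t})^\dagger.$$

For a good pair, $\Phi=\Phi\Phi_{j,0}$, and so $\|\Phi Q_{j-1}\|\le r\zeta$.

**Lemma 5.5.** *Let $(j,k)$ be good and $t\in\mathcal I_{j,k+1}$.*

*(a) The matrix $\Phi A_{T_t}$ has full column rank, $\|H_t\|\le1.15$, and $\|H_tD\|\le0.2\cdot0.6^k$.*

*(b) If the condition on $\omega$ holds and $\hat T_t\subseteq T_{t-1}$, then $\hat N_t=T_t$ and (4) holds.*

*The same is true for $t_{\rm train}<t<t_1$, taking $(j,k)=(1,0)$ and $a_{t,\rm new}=0$.*

*Proof.* (a) Let $|T|\le p$. If $k=0$, Lemma 2.2 with $Q=Q_{j-1}$ gives

$$\sigma_{\min}^2(\Phi A_T)\ge0.95-\frac{(0.22+0.0002)^2}{1-10^{-8}}\ge0.9.$$

If $k\ge1$, use $Q=Q_j$, for which $\Phi Q=[\Phi Q_{j-1}\ D]$. This gives

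$$\sigma_{\min}^2(\Phi A_T)\ge0.95-\frac{\big(\sqrt{0.22^2+0.14^2}+0.0002+0.15\cdot0.6\big)^2}{1-10^{-8}-0.6^2}\ge0.757.$$

Hence $\|H_t\|\le0.757^{-1/2}\le1.15$. Since $\Phi D=D$, we have $H_tD=(A_{T_t}'\Phi A_{T_t})^{-1}A_{T_t}'D$. Its norm is at most $0.15\cdot0.6^k/0.757\le0.2\cdot0.6^k$, and at most $0.15/0.9$ when $k=0$. In particular, $1.2^k\|H_tD\|\le0.18$ for every $k$.

(b) The noise in $y_t$ is

$$\Phi\tilde L_t=\Phi Q_{j-1}a_{t,*}+Da_{t,\rm new}.$$

By (5), the first term has norm at most $r\zeta\sqrt r\gamma_*\le\sqrt\zeta$. If (3) applies at time $t$, then $\|a_{t,\rm new}\|\le1.2^k\sqrt c\,\gamma_{\rm new}$, so

$$\|Da_{t,\rm new}\|\le\sqrt c\,\gamma_{\rm new},\qquad\|H_tDa_{t,\rm new}\|\le0.18\sqrt c\,\gamma_{\rm new}.$$

Otherwise $k=K$ and $c\le r$. Then (5) gives $0.6^K\|a_{t,\rm new}\|\le0.6\sqrt\zeta$, so these two norms are at most $0.6\sqrt\zeta$ and $0.12\sqrt\zeta$. In both cases $\|\Phi\tilde L_t\|\le\xi$, and $\|H_t\Phi\tilde L_t\|$ is at most the right side of (4). The second case uses $1.15+0.12\le1.2\cdot1.06$.

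Since $|\hat T_t\cup T_t|\le s+s_a\le p$, Lemma 5.3 applies to $\Psi=\Phi A$. It gives

$$\|\hat S_{t,\rm modcs}-S_t\|_\infty\le\frac{\varrho}{\sqrt{s_a}}\,6.5\xi,$$

so thresholding at $\omega$ returns $T_t$. The least-squares error is then $H_t\Phi\tilde L_t$ on $T_t$ and zero elsewhere. This proves (4). ∎

### C. The Projection-PCA Step

**Lemma 5.6.** *For each $j$ and $0\le k<K$, the following holds outside an event of probability at most $e^{-\ell}$. If $(j,k)$ is good and $\hat N_t=T_t$ throughout $\mathcal I_{j,k+1}$, then $[\hat Q_{j-1}\ \hat Q_{j,{\rm new},k+1}]$ is a basis matrix and $\|D_{j,k+1}\|\le0.6^{k+1}$.*

*Proof.* Condition on the history before $\mathcal I_{j,k+1}$. There is nothing to prove unless $(j,k)$ is good and $d:=c_{j,\rm new}\ge1$. Put $\theta=0.6^k$. By (5), $\zeta\le c\zeta\le\theta/0.6$.

*The data.* For $t\in\mathcal I_{j,k+1}$, define $w_t:=F_ta_{t,\rm new}+V_ta_{t,*}$, where

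$$F_t:=-\Phi_{j,0}A_{T_t}H_tD,\qquad V_t:=\Phi_{j,0}(I-A_{T_t}H_t\Phi)Q_{j-1}.$$

These matrices are fixed by the conditioning. So the stacked vectors $z_t=(a_{t,\rm new};w_t)$ are independent, whether or not the supports are recovered. Lemma 5.5(a) gives

$$\|F_t\|\le0.205\,\theta,\qquad\|V_t\|\le(1+1.025\cdot1.15)\,r\zeta\le2.2\,r\zeta.$$

Let $X$ and $W$ have columns $a_{t,\rm new}/\sqrt\alpha$ and $w_t/\sqrt\alpha$, and put $U=D_{j,0}$. When the supports are exact, $\hat{\tilde L}_t=\tilde L_t-A_{T_t}H_t\Phi\tilde L_t$. The projected data matrix, divided by $\sqrt\alpha$, is then

$$Y=UX+W.$$

Since $Q_{j,\rm new}$ is orthogonal to $Q_{j-1}$, (2) gives $\|\hat Q_{j-1}'Q_{j,\rm new}\|\le r\zeta$. Thus $\sigma_{\min}(U)\ge0.99$.

*Expectations.* Let $\lambda\ge\lambda^-$ be the average of $\lambda_{\min}(\operatorname{Cov}a_{t,\rm new})$ over the block. By condition 4, the average of $\|\operatorname{Cov}a_{t,\rm new}\|$ is at most $\sqrt2\lambda$. The old and new coefficients are uncorrelated, so

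$$\mathbf E[XX']\succeq\lambda I,\qquad\|\mathbf E[WX']\|\le0.205\sqrt2\,\theta\lambda\le0.29\,\theta\lambda,$$

and, using (5),

$$\|\mathbf E[WW']\|\le0.205^2\sqrt2\,\theta^2\lambda+2.2^2r^2\zeta^2\lambda^+\le0.061\,\theta\lambda.$$

*Deviations.* We have $\|a_{t,\rm new}\|\le\sqrt c\,\gamma$ and $\|w_t\|\le0.205\sqrt c\,\gamma+2.2\sqrt\zeta$. Since $\gamma\ge1$ and $\zeta\le10^{-4}$, it follows that $\|z_t\|^2\le1.06\,c\gamma^2$. Also $1+\sqrt\ell\le1.75\sqrt\ell$, because $\ell\ge\log6$.

The matrices $XX'$, $WX'$ and $WW'$ are blocks of $\frac1\alpha\sum_t z_tz_t'$. By Lemma 5.2, except with probability at most $e^{-\ell}$, all three differ from their expectations in norm by at most

$$1.06\,c\gamma^2\cdot1.75\sqrt{\ell/\alpha}\le0.03\,c\zeta\lambda^-\le0.05\,\theta\lambda.$$

In that case,

$$\lambda_{\min}(XX')\ge0.95\lambda,\qquad\|WX'\|\le0.34\,\theta\lambda,\qquad\|W\|^2\le0.111\,\theta\lambda.$$

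*Contraction.* By (1), $\sigma_d(Y)\ge0.99\sqrt{0.95\lambda}-\sqrt{0.111\lambda}>0$. The $d$ leading eigenvectors of $YY'$ therefore lie in the range of $Y$, which is orthogonal to $\hat Q_{j-1}$. So the new estimate is a basis matrix, and $D_{j,k+1}=\Pi U$ in the notation of Lemma 5.1. That lemma gives

$$\|D_{j,k+1}\|\le\frac{0.34+2(0.111)/0.99}{0.95}\,\theta\le0.6\,\theta.$$

The bound $e^{-\ell}$ on the failure probability holds for every history, so it holds unconditionally. ∎

### D. Proof of Theorem 4.1

Discard the $JK$ exceptional events of Lemma 5.6. Their total probability is at most $JKe^{-\ell}\le n^{-10}$. Consider any remaining run that satisfies the hypotheses.

The pair $(1,0)$ is good and $\hat T_{t_{\rm train}+1}=\emptyset$. Applying Lemma 5.5(b) at successive instants gives conclusion 1 for $t<t_1$.

Now suppose that $(j,k)$ is good and that the support is exact just before $\mathcal I_{j,k+1}$. Lemma 5.5(b) again gives conclusion 1 throughout this interval. If $k<K$, then $(j,k+1)$ is good by Lemma 5.6 and condition 2. If $k=K$, then (1) and (5) give

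$$\|\Phi_{j,K}Q_j\|^2\le\zeta_{j-1}^2+(0.6c\zeta)^2=\zeta_j^2. \tag{6}$$

For $j<J$ we have $\Phi_{j+1,0}=\Phi_{j,K}$, so $(j+1,0)$ is good. By induction, every pair is good and conclusion 1 holds at all times.

Finally, let $t\in\mathcal I_{j,k}$ with $k\le K$. The projector $I-\hat Q_{(t)}\hat Q_{(t)}'$ equals $\Phi_{j,k-1}$, except at the last instant, when it equals $\Phi_{j,k}$. In either case $\mathrm{SE}_{(t)}\le\zeta_{j-1}+0.6^{k-1}$. On $\mathcal I_{j,K+1}$ the required bound is (6), and before $t_1$ it is the hypothesis on $\hat Q_0$. This proves conclusion 2. ∎
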